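# Multi-Rate Control over AWGN Channels: A Short Proof of the Scalar LQG Cost Bounds via Volume Preservation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an unstable scalar plant with Gaussian noises that is controlled over a power-constrained additive white Gaussian noise (AWGN) channel. An integer number of channel uses is available per sample, and the observer knows the past controls. For non-degenerate noise powers and cost weights, Khina, Pettersson, Kostina and Hassibi bounded the infinite-horizon linear-quadratic Gaussian (LQG) cost from both sides and gave the corresponding stabilizability conditions. Their upper bound assumes an unbiased analog code with a guaranteed distortion, and their lower bound applies to all policies. We give an elementary, self-contained proof of both. The upper bound follows from one completed square and one linear recursion. For the lower bound, we write the closed loop as a volume-preserving transformation of Gaussian noise and apply Jensen's inequality. No entropy-power inequality, directed information, causal rate–distortion function or channel-coding converse is needed.

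## I. Introduction

When the observer and the controller of a plant communicate over a noisy link, the link limits both the instability that can be overcome and the cost that can be attained. Khina, Pettersson, Kostina and Hassibi [1] (see also [2]) quantified these limits for a scalar Gaussian plant and an AWGN channel that may be used several times per sample, with past controls known to the observer. Their main result is a single cost formula, which depends on the link only through a signal-to-distortion ratio (SDR). At the SDR guaranteed by an unbiased joint source–channel coding (JSCC) scheme, the formula is achievable [1, Thm. 1]. At Shannon's optimal SDR, it is a lower bound [1, Thm. 2].

The lower bound is the deeper half, since it must cover nonlinear policies with memory. In [1] it is adapted from Kostina and Hassibi [3], who reduce control to causal compression under a directed-information constraint and then combine the Shannon lower bound with the entropy-power inequality. Entropy-power arguments were used earlier by Nair and Evans [4] and, for Gaussian channels, by Freudenberg, Middleton and Solo [5]. A particularly short one, for rate-limited links, appears in [6, Sec. III-B]. Another route evaluates the causal rate–distortion function [7], [8] by showing that Gaussian test channels are optimal and then optimizing over them; see [9].

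The proof given here needs neither the entropy-power inequality nor a reduction to Gaussian test channels. We pass from the noises to the channel outputs and certain filtered tracking errors by repeatedly adding to one variable a function of the others. Such steps preserve volume, and a volume-preserving map cannot decrease the product of the powers of independent Gaussian variables. A single application of this fact treats the plant, the channel and the feedback together.

The saving in the upper bound is smaller. We keep the scheme of [1] and analyze it in the standard manner of predictive coding (cf. [6, Sec. III-A]). Our cost identity holds for arbitrary controls, so we need no separation theorem. We also do not need the orthogonality between the decoded signal and the controller's prediction that is invoked in [1].

Several ingredients are borrowed. Completing the square is classical [10], and working with the observer's Kalman estimate follows [3]. The volume inequality is the Gaussian maximum-entropy bound [11] in another form, and related entropy-conservation arguments underlie information-theoretic versions of Bode's integral [12]. The backward error variance that arises in our proof appears in the semidefinite program of Tanaka *et al.* [9, Sec. IV-A]. Our contribution is the change of variables that yields the bound directly for every policy.

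## II. Problem Setup

The plant and its measured output are

$$x_{t+1}=\alpha x_t+w_t+u_t,\qquad y_t=x_t+v_t,\qquad t\ge1, \tag{1}$$

with $\alpha>1$. Each sample is allotted $K\ge 1$ uses of the channel

$$b_i=a_i+n_i. \tag{2}$$

The variables $x_1,w_t,v_t,n_i$ are independent zero-mean Gaussians of powers $P_1$, $W$, $V$ and $1/\mathrm{SNR}$, respectively, where $0<\mathrm{SNR}<\infty$.

A *policy* of horizon $T$ consists of measurable maps of two kinds. The observer forms the $K$ channel inputs of sample $t$ from $y_1,\dots,y_t$ and $u_1,\dots,u_{t-1}$, subject to

$$\sum_{i=1}^{KT}\mathbb E[a_i^2]\le KT.$$

The controller forms a finite-power control $u_t$ from $b_1,\dots,b_{Kt}$. For weights $F,Q,R\ge0$, the cost is

$$\bar J_T=\frac1T\,\mathbb E\Big[Fx_{T+1}^2+\sum_{t=1}^T\big(Qx_t^2+Ru_t^2\big)\Big]. \tag{3}$$

The system is *stabilizable* if one policy, admissible for all $T$, attains $\sup_t\mathbb E[x_t^2]<\infty$.

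We assume throughout that

$$P_1>0,\qquad W+V>0,\qquad Q+R>0,\qquad Q+F>0. \tag{4}$$

These non-degeneracy conditions are implicit in [1], which works with positive solutions of the Riccati equations and with nonzero control gains. The case $Q=F=0$ is covered in Remark 2.

## III. Low-Delay Coding and Volume Preservation

We need two facts about sending a sample over $K$ uses of (2), one for each bound.

The first concerns the code assumed in [1, Scheme 1]. It takes a signal $s$ of power at most $\Sigma$, normalizes it, and transmits it with average power at most one. The decoder returns a correlation-sense unbiased estimate:

$$\hat s=s+\nu,\qquad \mathbb E[s\nu]=0,\qquad \mathbb E[\nu^2]\le \Sigma/\mathrm{SDR}_0. \tag{5}$$

We require (5) only for the signals that the scheme feeds to the code. The normalization may use either $\Sigma$ or the exact power of $s$. Put $\rho_0=1+\mathrm{SDR}_0$ and $\kappa=\mathrm{SDR}_0/\rho_0$. Then

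$$\mathbb E[(s-\kappa\hat s)^2]=(1-\kappa)^2\,\mathbb E[s^2]+\kappa^2\,\mathbb E[\nu^2]\le\Sigma/\rho_0. \tag{6}$$

For the second fact, call a map of $\mathbb R^d$ a *shear* if it adds to one coordinate a measurable function of the others. A shear preserves Lebesgue measure, by Fubini's theorem and translation invariance.

**Lemma 1.** *Let $g\in\mathbb R^d$ have independent zero-mean Gaussian entries of positive power. Let $z=\Phi(g)$ have entries of finite power, where $\Phi$ is a finite composition of shears. Then*

$$\prod_{j=1}^d\mathbb E[z_j^2]\ \ge\ \prod_{j=1}^d\mathbb E[g_j^2].$$

*Proof.* Since $\Phi$ preserves Lebesgue measure, $z$ has a density, so every $\mathbb E[z_j^2]$ is positive. Let $p$ be the density of $g$, and let $q$ be the density of independent zero-mean Gaussians of powers $\mathbb E[z_j^2]$. By direct evaluation and Jensen's inequality,

$$\frac12\sum_j\log\frac{\mathbb E[g_j^2]}{\mathbb E[z_j^2]}=\mathbb E\Big[\log\frac{q(z)}{p(g)}\Big]\le\log\int q\circ\Phi=\log\int q=0.\qquad\blacksquare$$

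As an illustration, let $s$ be a zero-mean Gaussian sample, sent by any encoder and estimated by any $f(b)$. The passage $(s,n)\mapsto(s,b)\mapsto(s-f(b),b)$ consists of shears. Lemma 1 and the power constraint give $\mathbb E[(s-f(b))^2]\ge\mathbb E[s^2]/\rho$, where

$$\rho=(1+\mathrm{SNR})^K=1+\mathrm{SDR}_{\mathrm{OPTA}}. \tag{7}$$

This is Shannon's optimum performance theoretically achievable (OPTA). The control problem will require one more round of shears.

## IV. Cost Bounds for Control via Low-Delay JSCC

We first express the cost of an arbitrary policy in terms of the observer's Kalman estimate $m_t$. With $m_0=u_0=0$, define

$$m_t=\alpha m_{t-1}+u_{t-1}+\xi_t,\qquad \xi_t=G_t\,(y_t-\alpha m_{t-1}-u_{t-1}), \tag{8}$$

where

$$G_t=\frac{P_t}{P_t+V},\qquad \bar P_t=G_tV,\qquad P_{t+1}=\alpha^2\bar P_t+W,\qquad N_t=P_t-\bar P_t=G_tP_t>0.$$

The usual properties of the filter hold under every policy. Indeed, the prediction error $d_t=x_t-\alpha m_{t-1}-u_{t-1}$ satisfies

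$$d_1=x_1,\qquad \xi_t=G_t(d_t+v_t),\qquad d_{t+1}=\alpha(d_t-\xi_t)+w_t.$$

This is a linear Gaussian recursion in which no control appears. If $d_t$ has power $P_t$, then $\mathbb E[\xi_t^2]=\mathbb E[\xi_td_t]=N_t$. Hence $x_t-m_t=d_t-\xi_t$ is independent of $\xi_t$ and has power $\bar P_t$. By induction, $\xi_1,\dots,\xi_t,x_t-m_t$ are independent Gaussians, and they are independent of the channel noise.

By (8), the observations, channel signals and controls up to time $t$ are functions of $\xi_1,\dots,\xi_t$ and the channel noise. They are therefore independent of $x_t-m_t$ and of $\xi_{t+1}$, and so

$$\mathbb E[x_t^2]=\mathbb E[m_t^2]+\bar P_t,\qquad \mathbb E[m_{t+1}^2]=\mathbb E[(\alpha m_t+u_t)^2]+N_{t+1}. \tag{9}$$

The control gains are defined backwards from $S_{T+1}=F$, with $0/0=0$:

$$L_t=\frac{\alpha S_{t+1}}{S_{t+1}+R},\qquad S_t=Q+\alpha RL_t,\qquad M_t=(S_{t+1}+R)L_t^2=Q+\alpha^2S_{t+1}-S_t.$$

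By (4), $S_t>0$ for $t\le T$, and hence $L_t>0$ for $t<T$.

Both $P_t$ and $S_t$ are iterates of a map $f(z)=A+\alpha^2Bz/(z+B)$, with $(A,B)=(W,V)$ and $(Q,R)$, respectively. On $(0,\infty)$ this map is continuous and nondecreasing, and $f(z)/z$ decreases strictly from above $1$ to $0$. Its positive iterates thus converge monotonically to its unique positive fixed point. So $P_t\to P$ as $t\to\infty$ and $S_t\to S$ as $T-t\to\infty$, where $P$ and $S$ are the positive roots of

$$P^2-[(\alpha^2-1)V+W]P-VW=0,\qquad S^2-[Q+(\alpha^2-1)R]S-QR=0.$$

The remaining coefficients converge to

$$\bar P=\frac{PV}{P+V},\qquad N=P-\bar P>0,\qquad L=\frac{\alpha S}{S+R},\qquad M=Q+(\alpha^2-1)S>0.$$

Now complete the square:

$$Qm_t^2+Ru_t^2+S_{t+1}(\alpha m_t+u_t)^2=S_tm_t^2+(S_{t+1}+R)(u_t+L_tm_t)^2.$$

Take expectations, substitute (9) and sum over $t$. The terms $S_t\mathbb E[m_t^2]$ telescope, leaving

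$$T\bar J_T=F\bar P_{T+1}+Q\sum_{t=1}^{T}\bar P_t+\sum_{t=1}^{T+1}S_tN_t+\sum_{t=1}^T(S_{t+1}+R)\,\mathbb E[(u_t+L_tm_t)^2].$$

Only the last sum depends on the policy. Writing $\bar J^{\mathrm t}=Q\bar P+S(P-\bar P)$, we obtain

$$\bar J_T=\bar J^{\mathrm t}+o(1)+\frac1T\sum_{t=1}^T(S_{t+1}+R)\,\mathbb E[(u_t+L_tm_t)^2]. \tag{10}$$

Whenever $u_t=-L_t\hat x_t$, for any $\hat x_t$, the summand equals $M_t\,\mathbb E[(m_t-\hat x_t)^2]$. Both bounds therefore concern how well the controller can track $m_t$.

We next recall the scheme of [1]. Its normalizing powers, denoted there by $P^{\mathrm r}_{t|t-1}-P^{\mathrm t}_{t|t}$, are

$$\Sigma_t=\frac{\alpha^2}{\rho_0}\Sigma_{t-1}+N_t,\qquad\Sigma_0=0. \tag{11}$$

**Scheme 1** ([1]). Set $\hat x_0=0$.

*Observer/Transmitter:* At time $t$,

- recovers $\hat x_{t-1}$ from the known control $u_{t-1}$;
- sends $s_t=m_t-\alpha\hat x_{t-1}-u_{t-1}$ using the code (5) with $\Sigma=\Sigma_t$.

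*Controller/Receiver:* At time $t$,

- decodes $\hat s_t$ and sets $\hat x_t=\alpha\hat x_{t-1}+u_{t-1}+\kappa\hat s_t$;
- applies $u_t=-L_t\hat x_t$.

**Theorem 1 (Achievable; [1, Thm. 1]).** *In the setting of Section II, let the code satisfy (5) with $\alpha^2<1+\mathrm{SDR}_0$. Then Scheme 1 attains*

$$\limsup_{T\to\infty}\bar J_T\le\bar J^{\mathrm t}+\frac{Q+(\alpha^2-1)S}{1+\mathrm{SDR}_0-\alpha^2}\,(P-\bar P). \tag{12}$$

*With the infinite-horizon gain $L$ in place of $L_t$, it stabilizes the system and obeys the same bound.*

*Proof.* The tracking error $e_t=m_t-\hat x_t$ satisfies

$$s_t=\alpha e_{t-1}+\xi_t,\qquad e_t=s_t-\kappa\hat s_t,$$

with $\xi_t$ independent of $e_{t-1}$. If $\mathbb E[e_{t-1}^2]\le\Sigma_{t-1}/\rho_0$, then $\mathbb E[s_t^2]\le\Sigma_t$ by (11), so (6) applies. By induction and (11),

$$\mathbb E[e_t^2]\le\frac{\Sigma_t}{\rho_0}\longrightarrow\frac{N}{\rho_0-\alpha^2}.$$

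Substituting in (10) gives (12).

The constant gain $L$ corresponds to $F=S$. With this gain,

$$m_{t+1}=(\alpha-L)m_t+Le_t+\xi_{t+1}.$$

Since $S=Q+\alpha S(\alpha-L)$, we have $0\le\alpha-L\le1/\alpha<1$. The inputs of this recursion have bounded power. Hence so does $m_t$, and by (9) so does $x_t$. Restoring the original $F$ then changes $\bar J_T$ by only $O(1/T)$. $\blacksquare$

The lower bound rests on the same identity (10), with Lemma 1 in place of (6).

**Theorem 2 (Lower bound; [1, Thm. 2]).** *In the setting of Section II, take any policies, one for each horizon, with $\liminf_T\bar J_T<\infty$. Then $\alpha^2<1+\mathrm{SDR}_{\mathrm{OPTA}}$ and*

$$\liminf_{T\to\infty}\bar J_T\ge\bar J^{\mathrm t}+\frac{Q+(\alpha^2-1)S}{1+\mathrm{SDR}_{\mathrm{OPTA}}-\alpha^2}\,(P-\bar P). \tag{13}$$

*In particular, $\alpha^2<1+\mathrm{SDR}_{\mathrm{OPTA}}$ is necessary for stabilizability.*

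*Proof.* Let $\tau=T-\lceil\sqrt T\rceil$, so that $\tau/T\to1$ and $M_t\to M$ uniformly over $t\le\tau$. For $1\le t\le\tau$, *define* $\hat x_t=-u_t/L_t$ and $e_t=m_t-\hat x_t$, and set $\hat x_0=e_0=0$. Dropping the terms with $t>\tau$ from (10) gives

$$\liminf_{T\to\infty}\bar J_T\ge\bar J^{\mathrm t}+MD,\qquad D=\liminf_{T\to\infty}\frac1\tau\sum_{t=1}^\tau\mathbb E[e_t^2].$$

Thus $D<\infty$. It suffices to prove

$$\alpha^2D+N\le\rho D, \tag{14}$$

because $N>0$ then forces both $\rho>\alpha^2$ and $D\ge N/(\rho-\alpha^2)$.

By (8),

$$e_t=\alpha e_{t-1}+\xi_t+c_t,$$

where $c_t=\alpha\hat x_{t-1}+u_{t-1}-\hat x_t$ is a function of the channel outputs alone. Put

$$\theta=\frac{\alpha D}{\alpha^2D+N},\qquad\beta=1-\alpha\theta=\frac{N}{\alpha^2D+N}>0,\qquad r_t=\beta e_t-\theta\xi_{t+1}.$$

Start from the independent Gaussians $(\xi_1,\dots,\xi_\tau,n_1,\dots,n_{K\tau})$ and make three rounds of replacements, each in increasing order of the index.

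1. Replace $n_i$ by $b_i=n_i+a_i$. The input $a_i$ is a function of the $\xi$'s and the earlier $b$'s.
2. Replace $\xi_t$ by $e_t=\xi_t+\alpha e_{t-1}+c_t$.
3. For $t<\tau$, replace $e_t$ by $e_t-\theta(e_{t+1}-c_{t+1})=r_t$.

Every replacement is a shear, so Lemma 1 applies to the resulting vector

$$(r_1,\dots,r_{\tau-1},e_\tau,b_1,\dots,b_{K\tau}).$$

Since $\xi_{t+1}$ is independent of $e_t$, and $n_i$ is independent of $a_i$,

$$\mathbb E[r_t^2]=\beta^2\,\mathbb E[e_t^2]+\theta^2N_{t+1},\qquad\mathbb E[b_i^2]=\mathbb E[a_i^2]+\frac1{\mathrm{SNR}}.$$

In particular, $\beta^2\mathbb E[e_\tau^2]\le\mathbb E[r_\tau^2]$. Lemma 1, followed by the arithmetic–geometric mean inequality and the power constraint, now gives

$$\frac{\beta^2}{\mathrm{SNR}^{K\tau}}\prod_{t=1}^\tau N_t\ \le\ \prod_{t=1}^\tau\mathbb E[r_t^2]\prod_{i=1}^{K\tau}\mathbb E[b_i^2]\ \le\ \Big(\frac1\tau\sum_{t=1}^\tau\mathbb E[r_t^2]\Big)^{\tau}\Big(\frac T\tau+\frac1{\mathrm{SNR}}\Big)^{K\tau}.$$

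Take $\tau$-th roots and then the lower limit as $T\to\infty$. As $N_t\to N$, this yields

$$N\le\rho\,(\beta^2D+\theta^2N)=\frac{\rho DN}{\alpha^2D+N},$$

which is (14).

Finally, under a stabilizing policy, $u_t=x_{t+1}-\alpha x_t-w_t$ has bounded power. Its cost is then bounded, and the first assertion applies. $\blacksquare$

*Remark 1.* Theorem 2 remains valid if the observer sees all past channel outputs, since the first round of shears already permits this. It also covers randomized policies. If $\Phi$ depends on a seed independent of $g$, the identity $\mathbb E[q(z)/p(g)]=1$ in Lemma 1 holds for each value of the seed, and hence on average.

*Remark 2.* If $Q=F=0$, the control $u_t\equiv0$ costs nothing, so the lower bound can only refer to stabilizing policies. For these, changing $F$ alters $\bar J_T$ by $O(1/T)$. Replacing $F$ by $S$ therefore extends Theorem 1 (with gain $L$) and Theorem 2 (for stabilizing policies) to this case.

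We close the section with the two regimes singled out in [1].

### A. Matched Rates

For $K=1$, take the linear code $a=s/\sqrt\Sigma$, $\hat s=\sqrt\Sigma\,b$. It satisfies (5) with $\mathrm{SDR}_0=\mathrm{SNR}=\mathrm{SDR}_{\mathrm{OPTA}}$, so the two bounds meet.

**Corollary 1** ([1, Cor. 1]). *The system of Section II with $K=1$ is stabilizable exactly when $\alpha^2<1+\mathrm{SNR}$. In that case the optimal cost converges, as $T\to\infty$, to the right-hand side of (12) with $\mathrm{SDR}_0=\mathrm{SNR}$.*

### B. Mismatched Rates

For $K>1$, repeating the linear input and averaging the outputs satisfies (5) with $\mathrm{SDR}_0=K\cdot\mathrm{SNR}$, for every distribution of $s$. For $K=2$, the spiral maps studied in [1] aim at a larger value. Theorem 1 applies to such a map with any $\mathrm{SDR}_0$ for which it meets the power constraint and (5). As in [1], this is a hypothesis on the code, and we do not evaluate it for particular nonlinear maps. The error $\nu$ need not be Gaussian or independent of the past.

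## V. Discussion and Future Research

The two bounds are opposite directions of one relation for the long-run tracking error $D$. A code with guarantee (5) achieves $\rho_0D\le\alpha^2D+N$, whereas volume preservation forces $\rho D\ge\alpha^2D+N$. The identity (10) converts each into a bound on the cost.

The third round of shears is what replaces the entropy-power inequality. That inequality is normally used to bound the conditional entropy of $\alpha e_t+\xi_{t+1}$ from below. We instead subtract from $e_t$ a linear estimate based on $\alpha e_t+\xi_{t+1}$, and then need only the power of the remainder. This gives time-averaged bounds, which is what the theorems of [1] assert. The entropy-power recursion of [6] also bounds the error at each individual time, and we do not reproduce that refinement.

Shears remain available when the state is a vector and $\theta$ is a matrix. It would be interesting to see whether optimizing this matrix leads to an equally short derivation of the bounds of [9].
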